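\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\DeclareMathOperator{\loc}{loc}

\begin{document}

\title{Random coding is asymptotically optimal\\ for $(b,k)$-hashing when $b\geq k^{2+\theta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(b,k)$-hash code is a set of $b$-ary words in which every $k$ words take $k$ different values in some coordinate. The largest asymptotic rate $R_{(b,k)}$ of such codes is the zero-error capacity of the $b/(k-1)$ channel with lists of size $k-1$. For large alphabets, random coding and the bound of Blackburn and Wild place $(k-1)R_{(b,k)}$ between $\log(b/k^2)$ and $\log b$.

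We prove that $(k-1)R_{(b,k)}=\log(b/k^2)+o(\log b)$ as $b\to\infty$, uniformly in $2\leq k\leq\sqrt b$. Hence random coding is optimal up to a factor $1+o(1)$ when $b\to\infty$ and $b\geq k^{2+\theta}$ for a fixed $\theta>0$. In particular, for $b=k^c$ with fixed $c>2$ and $k\to\infty$, the rate is $(c-2+o(1))(\log k)/k$. The proof uses entropy inequalities for resampled tuples of codewords. It gives no new bounds for small parameters or for $b=k$.
\end{abstract}

\begin{IEEEkeywords}
perfect hashing, list decoding, zero-error capacity, entropy method
\end{IEEEkeywords}

\section{Introduction}

Write $[b]=\{1,\ldots,b\}$. A set of words in $[b]^n$ \emph{collides} in a coordinate if two distinct words of the set have the same symbol there. For $b\geq k\geq2$, a set $\C\subseteq[b]^n$ is a \emph{$(b,k)$-hash code} if no $k$ of its words collide in all $n$ coordinates. The coordinates of such a code form a perfect hash family. Equivalently, $\C$ can be decoded without error, using lists of size $k-1$, on the $b/(k-1)$ channel, which outputs an arbitrary $(k-1)$-subset of $[b]$ containing the input \cite{Elias}. If $\C_n$ denotes a largest $(b,k)$-hash code of length $n$, the problem is to determine
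\begin{equation}
R_{(b,k)}=\limsup_{n\to\infty}\frac1n\log|\C_n|\,.
\end{equation}
In this section and the next, logarithms are binary.

Let $\pi_j=b(b-1)\cdots(b-j+1)/b^j$. Random coding with expurgation \cite{FK,KM} gives
\begin{equation}
R_{(b,k)}\geq\frac1{k-1}\log\frac1{1-\pi_k}\geq\frac1{k-1}\log\frac{2b}{k(k-1)}\,.
\label{eq:random}
\end{equation}
This has been improved for various parameters \cite{KM,XY,LS,YZ,PM}. The classical upper bound is that of Fredman and Koml\'os \cite{FK}, which K\"orner and Marton \cite{KM} extended to
\begin{equation}
R_{(b,k)}\leq\min_{0\leq j\leq k-2}\pi_{j+1}\log\frac{b-j}{k-j-1}\,.
\label{eq:KM}
\end{equation}
Refinements were obtained in \cite{Arikan,DGR,GR,CD} and, for $b=k=3$, recently in \cite{GDLD}. Della Fiore, Costa and Dalai \cite{DCD,DCD2} sharpened several of these bounds, and in \cite{DCD} they conjectured that, for $b\geq k>3$,
\begin{equation}
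R_{(b,k)}\leq\min_{2\leq j\leq k-2}\left(\frac1{\log\frac b{j-1}}+\frac1{\pi_{j+1}\log\frac{b-j}{k-j-1}}\right)^{-1}.
\label{eq:conj}
\end{equation}
Bounds for linear codes can be found in \cite{DD}.

For $b\geq k^2$ we have $\pi_k\geq1/2$, so the right hand sides of \eqref{eq:KM} and \eqref{eq:conj} are at least $\frac13\log(b/k)$. For large $k$, a much better estimate in this range is the one of Blackburn and Wild \cite{BW},
\begin{equation}
R_{(b,k)}\leq\frac{\log b}{k-1}\,.
\label{eq:BW}
\end{equation}
It matches \eqref{eq:random} to first order only when $k=b^{o(1)}$. To our knowledge, the first-order behavior of $R_{(b,k)}$ has not been determined for any alphabet size growing polynomially with $k$.

In this paper we show that the lower bound is the correct one:
\begin{equation}
(k-1)R_{(b,k)}=\log\frac b{k^2}+o(\log b)\qquad\text{as }b\to\infty,\text{ uniformly in }2\leq k\leq\sqrt b\,.
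\label{eq:main}
\end{equation}
No linearity or other structure is assumed of the codes. Table \ref{tab} compares \eqref{eq:main} with the earlier bounds. The error term given by our proof decays very slowly, so we obtain nothing for the small parameters tabulated in \cite{DCD}. Moreover, \eqref{eq:main} does not determine the first-order behavior when $b\leq k^{2+o(1)}$.

\begin{table}[ht]
\def\arraystretch{1.25}
\caption{Bounds on $kR_{(b,k)}/\log k$ for $b=k^c$, with $c>2$ fixed and $k\to\infty$.}
\label{tab}
\centering
\begin{tabular}{ccccc}
Lower bound \eqref{eq:random} & This work & Bound \eqref{eq:BW} & Bound \eqref{eq:KM} & Expression \eqref{eq:conj}\\
\hline
$c-2+o(1)$ & $\boldsymbol{c-2+o(1)}$ & $c+o(1)$ & $\Theta(k)$ & $\Theta(k)$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:method} describes the method and reduces \eqref{eq:main} to a statement on collisions in arbitrary codes. Section \ref{sec:cost} defines the entropy cost of a collision and derives two consequences of its minimality. These are used in Section \ref{sec:star} to study the resampling of a tuple of codewords. Section \ref{sec:final} completes the proof.

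\section{Structure of the General Method}
\label{sec:method}

To bound $R_{(b,k)}$ we must find, in any large code, $k$ words that collide everywhere. We first recall how \eqref{eq:BW} is obtained. Split the coordinates into $k-1$ nearly equal parts. At most $(k-1)b^{\lceil n/(k-1)\rceil}$ codewords are determined by their restriction to one of the parts. Any other codeword agrees on each part with a second codeword, and these words together collide everywhere. In this argument each word accounts for about $n/k$ collisions, and each collision uses $\log b$ bits of its entropy. The gain in \cite{DGR,CD,DCD} also comes from collisions forced on a prescribed set of coordinates.

We lower the price of a collision to about $\log(b/k^2)$ by not prescribing where it occurs or which words take part in it. Draw a \emph{block} $Z$ of $g$ codewords, where $g$ is a small multiple of $k$. Among the roughly $gn$ coordinate--symbol pairs that occur in $Z$, mark about $\delta n/k$ at random, for a small constant $\delta$. Then draw a codeword, called a \emph{leaf}, that contains the marked pairs. A fraction of order $k^{-2}$ of the pairs is marked, so forgetting the marks saves about $\log k^2$ bits for each of them. One therefore expects the leaf to carry only $\log(b/k^2)$ bits per mark about $Z$. After drawing $O(g)$ leaves, we would like to resample the block many times given the leaves, each copy producing new collisions with them.

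The difficulty is that the leaves may determine some of the marks, which are then the same for all copies. We handle this by choosing the marking rule so that its cost per mark is almost minimal. For such a rule, the marks that the leaves determine turn out to be so cheap that they can be prescribed outright. The final construction mixes prescribed and hidden marks, and gives the following.

\begin{prop}\label{prop:main}
For every $0<\varepsilon\leq1/100$ there is $b_0$ with the following property. Let $b\geq b_0$ and $b^\varepsilon\leq k\leq\sqrt b$, let $n$ be sufficiently large in terms of $b$ and $\varepsilon$, and put $s=n/k$. If $\C\subseteq[b]^n$ has at least $(b^{1+4\varepsilon}/k^2)^s$ words and $U\subseteq[n]$ has size at least $\varepsilon n$, then for some $w\geq1$ there are $w$ distinct codewords that collide in at least $(1-\varepsilon)ws$ coordinates of $U$.
\end{prop}

Several of the tools in the proof are borrowed. Conditionally independent copies underlie the inequality of Zhang and Yeung \cite{ZY} and dependent random choice \cite{FS}. Comparing a planted object with a posterior copy of it is the idea of the proofs in \cite{Tao,MNSZ} of the spread lemma of \cite{ALWZ}. The martingale step in Lemma \ref{lem:light} is a form of correlation rounding \cite{Mon,RT}. No result of these papers is assumed below.

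Proposition \ref{prop:main} is proved in the next three sections. We first derive its consequences.

\begin{teo}\label{thm:main}
For every $\theta>0$ there is $b_0$ such that, for all $b\geq b_0$ and $2\leq k\leq\sqrt b$,
\[
\log\frac b{k^2}\leq(k-1)R_{(b,k)}\leq\log\frac b{k^2}+\theta\log b\,.
\]
\end{teo}

\begin{IEEEproof}
The lower bound follows from \eqref{eq:random}. For the upper bound we may assume $\theta<1$ and, by \eqref{eq:BW}, $k\geq b^{\theta/4}$. If the bound fails, there are $(b,k)$-hash codes $\C$ of arbitrarily large length $n$ with $|\C|\geq(b^{1+\theta}/k^2)^{n/k}$. Put $\varepsilon=\theta^2/100$ and $k'=\lceil(1-\theta/4)k\rceil$. For large $b$,
\[
|\C|^{k'/n}\geq b^{1+\theta/2}/k^2\geq b^{1+5\varepsilon}/k'^2 .
\]
So Proposition \ref{prop:main} applies with $k'$ in place of $k$, even after deleting $k$ words from $\C$.

Apply it repeatedly to the words not yet selected, taking for $U$ the set of coordinates where the selected words do not collide, until $|U|<\varepsilon n$. Different applications produce collisions in disjoint sets of coordinates. Hence the number of selected words never exceeds $k'/(1-\varepsilon)\leq(1-\theta/5)k$.

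Split the final $U$ into at most $\theta k/50+1$ parts of size at most $\lceil\theta n/(2k)\rceil$. Since $|\C|\geq b^{\theta n/k}$, for each part we can select two further words that agree on it. In total we have at most $k$ words, and they collide everywhere. This is a contradiction.
\end{IEEEproof}

If $b\geq k^{2+\theta}$, then $\log(b/k^2)\geq\frac\theta{2+\theta}\log b$. This gives the following.

\begin{cor}
Fix $\theta>0$. As $b\to\infty$, uniformly over $k\geq2$ with $k^{2+\theta}\leq b$, the ratio of $R_{(b,k)}$ to the random coding bound \eqref{eq:random} tends to $1$.
\end{cor}

The same conclusion holds for the trade-off between rate and $k$-hash distance, which is studied for linear codes in \cite{DD}.

\begin{cor}
Fix $0<\zeta<1$. Let $R_{(b,k)}(\zeta)$ be the largest asymptotic rate of codes in which any $k$ words are pairwise different in at least $\zeta n$ common coordinates. Then $(k-1)R_{(b,k)}(\zeta)=(1-\zeta)\log(b/k^2)+o(\log b)$ as $b\to\infty$, uniformly in $2\leq k\leq\sqrt b$.
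\end{cor}

\begin{IEEEproof}
Deleting $\lceil\zeta n\rceil-1$ coordinates leaves a $(b,k)$-hash code, which gives the upper bound. A random $k$-tuple of words violates the condition with probability at most $2^n(k^2/b)^{(1-\zeta)n}$, so expurgation gives the lower bound.
\end{IEEEproof}

\section{Bounding the Cost of a Collision}
\label{sec:cost}

\textbf{Conventions.} From now on, logarithms and entropies are \emph{to base $b$}, and all random variables take finitely many values. We suppose that the conclusion of Proposition \ref{prop:main} fails:
\begin{equation}
\text{any $w\geq1$ distinct codewords collide in fewer than $(1-\varepsilon)ws$ coordinates of $U$.}
\label{eq:H}
\end{equation}
Let $M=|\C|$ and $\kappa=\log(b/k^2)+\varepsilon$, so that $\varepsilon\leq\kappa\leq1-\varepsilon$. Passing to a subcode, we assume $(\kappa+3\varepsilon)s\leq\log M\leq2s$. Choose constants
\[
\varepsilon\gg\alpha\gg\beta\gg\frac1{K_0}\gg\cdots\gg\frac1{K_N}\gg\delta\gg\frac1t\gg\eta_N\gg\cdots\gg\eta_0\gg\gamma>0,
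\]
each sufficiently small in terms of those to its left. Here $N=\lceil10/\beta\rceil$, and $1/\alpha$, $t$ and the $K_h$ are integers. All of them depend only on $\varepsilon$. Set
\[
D=\delta s,\qquad g=\lfloor\gamma k\rfloor,\qquad p=\eta_0 .
\]
The notation $o(\cdot)$ refers to $b\to\infty$, uniformly in $k$, with $n$ large in terms of $b$. Note that $g\to\infty$. Constants in $O(\cdot)$ are absolute.

A \emph{letter} is a pair $(i,a)\in U\times[b]$, and a codeword $x$ contains it if $x_i=a$. A \emph{pattern} is a set $\nu$ of letters contained in some codeword, and $P(\nu)$ is the fraction of codewords containing $\nu$. A \emph{copy of $X$ given $Y$} is a new variable which has the same conditional law as $X$ and is conditionally independent, given $Y$, of all variables introduced before. We use three entropy estimates.
\begin{itemize}
\item[(E1)] A random set $\tau$ of letters has $H(\tau)\leq2\E|\tau|+o(D)$. Indeed, an indicator of mean $q$ has entropy at most $2q+b^{-2}$, there are at most $nb$ letters, and $n/b=o(D)$.
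\item[(E2)] If $\tau'\subseteq\tau$, then $H(\tau'|\tau)\leq\E|\tau|\log2=o(\E|\tau|)$.
\item[(E3)] A variable whose number of values is bounded independently of $n$ has entropy $o(D)$.
\end{itemize}

Let $\loc\tau\in\mathbb R^U$ count the elements of $\tau$ in each coordinate. For random vectors put $\langle X,X'\rangle=\sum_i\E X_iX_i'$, with norm $\|\cdot\|$. We measure how well $Y$ predicts the position of $\tau$ by
\[
Q(\tau|Y)=\|\E[\loc\tau\,|\,Y]\|^2 .
\]
This does not increase if $\tau$ is replaced by a subset, or $Y$ by a function of $Y$. For $B\subseteq U$, let $\tau[B]$ be the number of elements of $\tau$ with coordinate in $B$. If $B$ is conditionally independent of $\tau$ given $Y$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\,\tau[B]\leq\sqrt{\E|B|\;Q(\tau|Y)}\,.
\label{eq:CS}
\end{equation}

The first lemma splits off the predictable part of a random set.

\begin{lemma}\label{lem:closure}
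Let $T$ be a random set and $Y$ a random variable. There is a set $S\subseteq T$, determined by $(T,Y)$, such that $H(S|Y)=o(\E|S|)$ and $\Pr[\ell\in T\setminus S\,|\,Y,S]\leq p$ for every $\ell$. Moreover, $S$ contains $S_0=\{\ell\in T:\Pr[\ell\in T|Y]>p\}$.
\end{lemma}

\begin{IEEEproof}
An indicator of mean $q>p$ has entropy at most $q\log(e/p)$, so $H(S_0|Y)\leq\E|S_0|\log(e/p)$. Among all functions $S$ of $(T,Y)$ with $S_0\subseteq S\subseteq T$, take one that maximizes $\E|S|\log(3/p)-H(S|Y)$. The maximum is nonnegative and $\log(3/p)=o(1)$, which gives the first claim. Let $S'$ consist of the $\ell\in T\setminus S$ with $\Pr[\ell\in T\setminus S|Y,S]>p$. Then $H(S'|Y,S)\leq\E|S'|\log(e/p)$. So $S\cup S'$ would do better than $S$ unless $S'$ is almost surely empty.
\end{IEEEproof}

\textbf{Blocks and links.} A \emph{block} is a random family $Z=(z_m)_{m\in J}$ of codewords. Its index set $J\subseteq[g]$ may be random and is regarded as part of $Z$. A \emph{letter of $Z$} is a letter contained in some $z_m$, and the least such $m$ \emph{owns} it. If $\tau$ is a set of letters of $Z$, then $\tau^m$ is the part owned by $m$. The \emph{deficiency} of $Z$ is
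\[
\Delta(Z|Y)=\E|J|\log M-H(Z|J,Y)\geq0 ,
\]
written $\Delta(Z)$ when $Y$ is constant.

A \emph{link} is the joint law of a quadruple $(Y,Z,\nu,\sigma)$, where $Z$ is a block, $Y$ determines $J$, $\sigma$ is a set of letters of $Z$, and $\nu\cup\sigma$ is a pattern. It describes how to draw a leaf, namely as a codeword containing $\nu\cup\sigma$. The letters of $\sigma$ are the ones we count, while $\nu$ is auxiliary and $Y$ is side information. With $\Gamma(\nu|Y)=\E\log(1/P(\nu))-H(\nu|Y)$, define the \emph{size} and the \emph{cost} of the link by
\[
d=\E|\sigma|,\qquad c=\Gamma(\nu\cup\sigma\,|\,Y,Z)-\Gamma(\nu|Y).
\]
By (E1),
\begin{equation}
c\geq-H(\sigma)\geq-2d-o(D).
\label{eq:trivial}
\end{equation}
For $m\in J$ let $\rho_m=\E[\,|\sigma^m|\mid Y,Z]$. The link is \emph{regular} if there is a constant $\rho>0$ such that always $\rho\leq\rho_m\leq(1+\alpha)\rho$ for all $m\in J$. It is \emph{$(K,\eta)$-bounded} if always $|\nu\cup\sigma|\leq KD$ and $\rho_m\leq KD/g$, and moreover
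\[
\E\log\frac1{P(\nu\cup\sigma)}\leq KD,\qquad\Delta(Z|Y)\leq KgD,\qquad Q(\sigma|Y,Z)\leq\frac{\eta s}g .
\]
Let $\Ll_h$ be the set of regular $(K_h,\eta_h)$-bounded links with $d\geq D/K_h$, and let
\[
\kappa_h=\min\Big\{1,\ \inf_{\Ll_h}\frac cd\Big\}.
\]
The sets $\Ll_h$ increase with $h$, so \eqref{eq:trivial} gives $1\geq\kappa_0\geq\cdots\geq\kappa_N\geq-3$. Using \eqref{eq:trivial} when $d<D/K_h$, we see that every regular $(K_h,\eta_h)$-bounded link satisfies
\begin{equation}
c-\kappa_hd\geq-4D/K_h .
\label{eq:excess}
\end{equation}

A link can be split along a partition of its block. Let $\Theta=(J_1,\ldots,J_L)$ be a random partition of $J$, conditionally independent of $(\nu,\sigma)$ given $(Y,Z)$, with $L$ bounded independently of $n$. Let $Z_u=(z_m)_{m\in J_u}$ and $\sigma_{(u)}=\bigcup_{m\in J_u}\sigma^m$, and put
\[
Y_u=(Y,\Theta,Z_1,\ldots,Z_{u-1}),\qquad\nu_{(u)}=\nu\cup\sigma_{(1)}\cup\cdots\cup\sigma_{(u-1)}.
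\]
We call the links $(Y_u,Z_u,\nu_{(u)},\sigma_{(u)})$ the \emph{parts} of the original link.

\begin{lemma}\label{lem:parts}
The sizes and costs of the parts satisfy $\sum_ud_u=d$ and $\sum_uc_u\leq c$. If the link is $(K,\eta)$-bounded, its parts are $(K+1,\eta)$-bounded. If always $\rho\leq\rho_m\leq(1+\alpha)\rho$ for $m\in J_u$, then part $u$ is regular with the same $\rho$.
\end{lemma}

\begin{IEEEproof}
The costs telescope to $\Gamma(\nu\cup\sigma|Y,\Theta,Z)-\Gamma(\nu|Y,\Theta)$. Dropping $\Theta$ leaves the first term unchanged and does not increase $\Gamma(\nu|Y,\Theta)$, so the sum is at most $c$. The deficiencies sum to $\Delta(Z|Y,\Theta)\leq\Delta(Z|Y)+o(D)$ by (E3). The letters of $\sigma_{(u)}$ have the same owners in $Z_u$ as in $Z$, so the numbers $\rho_m$ of a part are conditional expectations of the original ones. The other bounds follow by monotonicity.
\end{IEEEproof}

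\textbf{Letters of one block.} Let $\tau$ be a random set of letters of a block $Z$. We call $(Z,\tau)$ \emph{$h$-admissible} if
\[
\Delta(Z)\leq K_hgD,\qquad\E\sum_m|\tau^m|^2\leq2K_h^2gD^2,\qquad Q(\tau|Z)\leq\eta_h^{1/3}gs .
\]
Then $\E|\tau|\leq2K_hgD$, and the pair stays admissible if $\tau$ is replaced by a subset. Define
\[
\chi_Z(\tau|V)=H(\tau|V)-2H(\tau|Z,V).
\]

\begin{lemma}\label{lem:one}
Let $0\leq h<N$ and $K=K_h$. Suppose that $(Z,\tau)$ is $h$-admissible, $H(V)\leq20KgD$, and $\Pr[\ell\in\tau|Z,V]\leq p$ for every letter $\ell$. Then
\[
\chi_Z(\tau|V)\geq\kappa_{h+1}\E|\tau|-K^{-6}gD .
\]
\end{lemma}

\begin{IEEEproof}
We first remove $V$ by repetition. Let $w=K^9$, draw copies $\tau_1,\ldots,\tau_w$ of $\tau$ given $(Z,V)$, and let $\hat\tau$ be their union. Obtain $\bar\tau$ from $\hat\tau$ by deleting $\hat\tau^m$ whenever $|\hat\tau^m|>w^2D$. The expected number of deleted letters is at most $\E\sum_m|\hat\tau^m|^2/(w^2D)\leq2K^2gD$. Also $\E|\hat\tau|\geq(w-w^2p)\E|\tau|$, and $w^2p\leq1$. Hence
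\begin{equation}
\E|\bar\tau|=w\E|\tau|+O(K^2gD).
\label{eq:size}
\end{equation}
By (E1) the deleted set has entropy $O(K^2gD)$, and by (E2) we have $H(\tau_1,\ldots,\tau_w|\hat\tau)=o(gD)$. Thus $H(\bar\tau)\leq H(V)+wH(\tau|V)+O(K^2gD)$ and $H(\bar\tau|Z)\geq wH(\tau|Z,V)-O(K^2gD)$. It follows that
\begin{equation}
H(\bar\tau)-2H(\bar\tau|Z)\leq w\chi_Z(\tau|V)+O(K^2gD).
\label{eq:bundle}
\end{equation}

Next we build a link. Let $\Pi=(\bar\tau^1,\ldots,\bar\tau^g)$, with owners taken in $Z$ and $\bar\tau^m=\emptyset$ for $m\notin J$. Let $\sigma$ be a uniformly chosen entry of $\Pi$, and let $Z^*$ be a copy of $Z$ given $\bar\tau$, with index set $J^*$. Then $(J^*,Z^*,\emptyset,\sigma)$ is a link of size $d=\E|\bar\tau|/g$. Given $(J,\Pi)$, each $z_m$ has at most $MP(\bar\tau^m)$ possible values, so
\begin{equation}
g\,\E\log\frac1{P(\sigma)}\leq\Delta(Z)+I(Z;\Pi|J)\leq\Delta(Z)+H(\Pi)-H(\bar\tau|Z).
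\label{eq:logP}
\end{equation}
On the other hand,
\[
gH(\sigma|Z^*)\geq H(\Pi|Z^*)=H(\bar\tau|Z)+H(\Pi|\bar\tau).
\]
Since $H(\Pi)=H(\bar\tau)+H(\Pi|\bar\tau)$, the cost of the link satisfies
\begin{equation}
gc\leq\Delta(Z)+H(\bar\tau)-2H(\bar\tau|Z).
\label{eq:split}
\end{equation}

This link is $(w^2,\eta_{h+1})$-bounded. Indeed $|\sigma|\leq w^2D$, and \eqref{eq:logP} with (E1) gives $\E\log(1/P(\sigma))\leq w^2D$. Since $(Z^*,\bar\tau)$ has the law of $(Z,\bar\tau)$, we also have $\Delta(Z^*)=\Delta(Z)$, $\rho_m\leq w^2D/g$ and
\[
Q(\sigma|Z^*)=Q(\bar\tau|Z)/g^2\leq w^2\eta_h^{1/3}s/g .
\]
Partition $J^*$ according to the value of $\rho_m$. Use one class for $\rho_m<D/g$, and $O(\alpha^{-1}\ln w)$ classes corresponding to intervals of the form $[\rho,(1+\alpha)\rho)$. By Lemma \ref{lem:parts}, the first part has size at most $D$ and the others are regular. Applying \eqref{eq:trivial} to the first and \eqref{eq:excess}, at level $h+1$, to the others gives $c\geq\kappa_{h+1}d-5D$. Combine this with \eqref{eq:size}, \eqref{eq:bundle} and \eqref{eq:split}, and divide by $w$.
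\end{IEEEproof}

The price $\log(b/k^2)$ enters the proof through the next lemma.

\begin{lemma}\label{lem:base}
We have $\kappa_1\leq\kappa$.
\end{lemma}

\begin{IEEEproof}
Let $Z$ consist of $g$ independent uniform codewords. Let $\tau$ contain each letter of $Z$ independently with probability $q=D/|U|$, and note that $q\leq1/k\leq p$. With probability $1-o(1)$ the words are distinct, and by \eqref{eq:H} they collide in at most $gs\leq\gamma n$ coordinates of $U$. So $\E|\tau|\geq gD/2\geq\gamma\delta n/4$. The pair $(Z,\tau)$ is $0$-admissible, because $\E|\tau^m|^2\leq D^2+D$ and $Q(\tau|Z)\leq|U|(gq)^2\leq\gamma gs$. Finally,
\[
H(\tau)\leq\E|\tau|\log\frac{enb}{\E|\tau|}=(1+o(1))\E|\tau|,\qquad H(\tau|Z)\geq\E|\tau|\log\frac1q\geq\E|\tau|\log k .
\]
Lemma \ref{lem:one} with $V$ constant gives $\kappa_1\leq\log(b/k^2)+2K_0^{-6}+o(1)\leq\kappa$.
\end{IEEEproof}

\textbf{Letters shared by two blocks.} For two blocks $X$ and $Z$ put
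\[
\chi(\tau|V)=H(\tau|V)-H(\tau|X,V)-H(\tau|Z,V)=\tfrac12\big(\chi_X(\tau|V)+\chi_Z(\tau|V)\big).
\]
In the next lemma, $\tau$ needs to be unpredictable from only one of the two blocks.

\begin{lemma}\label{lem:two}
Let $0\leq h<N$ and $K=K_h$. Suppose that $(X,\tau)$ and $(Z,\tau)$ are $h$-admissible, $H(V)\leq10KgD$, and $\Pr[\ell\in\tau|X,V]\leq p$ for every letter $\ell$. Then
\[
\chi(\tau|V)\geq\kappa_{h+1}\E|\tau|-K^{-2}gD .
\]
\end{lemma}

\begin{IEEEproof}
Let $T_u=X$ for even $u$ and $T_u=Z$ for odd $u$. Start from $\tau_0=\tau$ and $V_0=V$. Apply Lemma \ref{lem:closure} to $\tau_u$ and $(T_{u+1},V_u)$ to get $S_u\subseteq\tau_u$, and put $\tau_{u+1}=\tau_u\setminus S_u$ and $V_{u+1}=(V_u,S_u)$. Then, for all $u\geq0$ and all $\ell$,
\[
\Pr[\ell\in\tau_u|T_u,V_u]\leq p,\qquad H(S_u|T_{u+1},V_u)=o(gD).
\]
Let $v$ be the first index with $\E|S_v|\leq K^{-2}gD$. The sets $S_u$ are disjoint, so $v\leq2K^3$. By (E1), $H(V_u)\leq20KgD$ for all $u\leq v+1$.

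By the chain rule and (E2),
\begin{equation}
\chi(\tau_u|V_u)=\chi(S_u|V_u)+\chi(\tau_{u+1}|V_{u+1})+o(gD),
\label{eq:chain}
\end{equation}
and the same holds for $\chi_X$ and $\chi_Z$. For $u<v$, Lemma \ref{lem:one} gives
\[
\chi(S_u|V_u)\geq\chi_{T_u}(S_u|V_u)-o(gD)\geq\kappa_{h+1}\E|S_u|-2K^{-6}gD .
\]
It also gives $\chi_{T_v}(\tau_v|V_v)\geq\kappa_{h+1}\E|\tau_v|-K^{-6}gD$. For the other block, $\chi_{T_{v+1}}(S_v|V_v)\geq-o(gD)$, and so
\[
\chi_{T_{v+1}}(\tau_v|V_v)\geq\chi_{T_{v+1}}(\tau_{v+1}|V_{v+1})-o(gD)\geq\kappa_{h+1}\E|\tau_v|-(K^{-2}+2K^{-6})gD .
\]
Average the last two bounds and sum using \eqref{eq:chain}. The total error is at most $(K^{-2}/2+O(K^{-3}))gD$.
\end{IEEEproof}

\section{Resampling a Block}
\label{sec:star}

Throughout this section we fix $h<N$, write $K=K_h$ and $\eta=\eta_h$, and fix a link in $\Ll_h$ with regularity constant $\rho$. Let $\bar g=\E|J|$, and let $r$ be a multiple of $g$ with $2g\leq r\leq s/\rho$. From $d=\E\sum_{m\in J}\rho_m\geq D/K$ we get
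\begin{equation}
\bar g\geq g/K^2,\qquad\rho\bar g\leq d,\qquad rd\leq2\bar gs,\qquad r\leq2Kg/\delta .
\label{eq:params}
\end{equation}

Let $W$ be any variable jointly distributed with $(Y,Z)$. The \emph{star} with $r$ leaves is defined as follows. For each $j\in[r]$, draw a copy $(\nu_j,\sigma_j)$ of $(\nu,\sigma)$ given $(Y,Z)$, and then a uniform codeword $x_j$ containing $\nu_j\cup\sigma_j$. The \emph{marks} are the pairs $(j,\ell)$ with $\ell\in\sigma_j$. For a set $S$ of marks, $S_A$ is the subset with $j\in A$, and $\loc S$ counts marks. Put
\[
\Dd_u=\big(Y,W,(\nu_j,x_j)_{j\leq u}\big),\qquad\Dd=\Dd_r,\qquad r_0=\lfloor(1-\alpha)r\rfloor .
\]
Apply Lemma \ref{lem:closure} to the set of marks and to $\Dd$. The resulting set $F$ consists of the \emph{revealed} marks, and its complement $G$ of the \emph{hidden} marks. Thus $G$ is contained in the set $\Lambda$ of marks $(j,\ell)$ with $\Pr[\ell\in\sigma_j|\Dd]\leq p$.

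We record two simple estimates. Since $\log M\geq4\varepsilon s$, Markov's inequality shows that $P(\nu_j\cup\sigma_j)<M^{-1/2}$ with probability at most $K\delta/(2\varepsilon)$. Otherwise $x_j$ is uniform on at least $\sqrt M$ words. Hence
\begin{equation}
\Pr[x_j\text{ equals another leaf or a word of }Z]\leq K\delta/\varepsilon .
\label{eq:repeat}
\end{equation}
Next, let $\Phi$ be a set of at most $2gs$ letters determined by $W$. Call a mark \emph{crowded} if it shares its coordinate with another mark or with a letter of $\Phi$. By conditional independence, \eqref{eq:CS} and \eqref{eq:params}, the expected number of crowded marks is at most
\begin{equation}
r^2Q(\sigma|Y,Z)+r\sqrt{2gs\,Q(\sigma|Y,Z)}\leq\eta^{1/3}gs .
\label{eq:crowded}
\end{equation}

Each hidden mark is individually hard to guess from the leaves. We also need that the hidden marks of different leaves do not accumulate on a predictable set of coordinates. This holds after dropping a few leaves.

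\begin{lemma}\label{lem:light}
We have $Q(\Lambda_{[r_0]}|\Dd_{r_0})\leq\eta^{1/3}gs$.
\end{lemma}

\begin{IEEEproof}
Let $y_j=\loc\Lambda_{\{j\}}$, $S=y_1+\cdots+y_{r_0}$ and $\mu=\E[\loc\sigma|Y,Z]$. A pattern has at most one letter in each coordinate, so $\|S\|^2\leq rd+r^2\|\mu\|^2\leq3gs$. Let $T=\lceil p^{-1/2}\rceil$ and $v=\lfloor\alpha r/T\rfloor$. The martingale $S_u=\E[S|\Dd_u]$ has orthogonal increments. Hence there is $u$ with $r_0\leq u\leq r-v$ and
\[
\|S_{u+v}-S_u\|^2\leq3gs/T .
\]
For $j\leq u+v$ let $\hat y_j=\E[y_j|\Dd_{u+v}]$. The entries of $\hat y_j$ are at most $p$, so $\|\hat y_j\|^2\leq pd$. The definition of $\Lambda$ is symmetric in the leaves, so $\langle\hat y_j,\hat y_{j'}\rangle$ has the same value $\omega\geq0$ for all $j\neq j'$.

Let $\bar y$ be the average of $\hat y_{u+1},\ldots,\hat y_{u+v}$. Then $\|\bar y\|^2\leq\omega+pd/v$ and $\langle\bar y,S_{u+v}\rangle=r_0\omega$. For $j>u$, the set $\sigma_j$ is conditionally independent of $\Dd_u$ given $(Y,Z)$. Therefore
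\[
\langle\hat y_j,S_u\rangle=\langle y_j,S_u\rangle\leq\langle\loc\sigma_j,S_u\rangle=\langle\mu,S_u\rangle\leq\|\mu\|\sqrt{3gs}\,.
\]
It follows that
\begin{align*}
r_0^2\omega&=r_0\langle\bar y,S_u\rangle+\langle r_0\bar y,S_{u+v}-S_u\rangle\\
&\leq r\|\mu\|\sqrt{3gs}+\frac12\Big(r_0^2\omega+\frac{r^2pd}v\Big)+\frac{3gs}{2T}\,.
\end{align*}
By \eqref{eq:params}, this gives $r_0^2\omega=O(K\sqrt\eta/\delta+\sqrt p/\alpha)\,gs$. To conclude, note that $p\leq\eta$ and $\|S_{r_0}\|^2\leq\|S_{u+v}\|^2\leq r_0^2\omega+rpd$.
\end{IEEEproof}

The next lemma is the main inequality. If $c/d$ is close to $\kappa_{h+1}$, it says that disclosing the revealed marks, without the leaves, costs at most about $\kappa_{h+1}$ per mark.

\begin{lemma}\label{lem:key}
We have
\[
H(Z|Y,W)-H(Z|Y,W,F)\leq\kappa_{h+1}\E|F|+r(c-\kappa_{h+1}d)+9rd/K .
\]
\end{lemma}

\begin{IEEEproof}
Write $\xi=(Z,\sigma_1,\ldots,\sigma_r)$, $\boldsymbol\nu=(\nu_j)_j$ and $X=(x_j)_j$. We bound $H(\xi|\Dd,F)$ from both sides. By construction,
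\begin{align*}
H(\xi,\boldsymbol\nu,X|Y,W)&\geq H(Z|Y,W)+r\big(\log M-\Gamma(\nu\cup\sigma|Y,Z)\big),\\
H(\boldsymbol\nu,X|Y,W)&\leq r\big(\log M-\Gamma(\nu|Y)\big),
\end{align*}
where the second line uses only that $x_j$ contains $\nu_j$. Subtracting, and using $H(F|\Dd)=o(rD)$, we get
\begin{equation}
H(\xi|\Dd,F)\geq H(Z|Y,W)-rc-o(rD).
\label{eq:lower}
\end{equation}

Let $\xi'$ be a copy of $\xi$ given $(\Dd,F)$. It consists of a block $Z'$ and a set of marks which is the disjoint union of $F$ and a set $G'$. Put $\Omega=(Y,W,\boldsymbol\nu,\xi)$. Then
\[
H(\xi|\Dd,F)=H(\xi'|\Omega,X,F)\leq H(\xi',F|\Omega)-I(\xi',F;X|\Omega).
\]
Divide $[r]$ into $r/g$ groups $A$ of size $g$. Let $X_A=(x_j)_{j\in A}$, regarded as a block indexed by $[g]$, and let $V_A=((\nu_j,\sigma_j)_{j\in A},F_A)$. By (E2) and the chain rule,
\[
H(\xi',F|\Omega)\leq o(rD)+H(Z'|Y,W,F)+\sum_AH(G_A'|Z',V_A),
\]
and $H(Z'|Y,W,F)=H(Z|Y,W,F)$. Given $\Omega$, the leaves are independent and the law of $x_j$ depends only on $(\nu_j,\sigma_j)$. Hence $H(X|\Omega)\geq\sum_AH(X_A|V_A)$, and
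\[
I(\xi',F;X|\Omega)\geq\sum_A\big(H(X_A|V_A)-H(X_A|V_A,G_A')\big)=\sum_AI(G_A';X_A|V_A).
\]
Together with \eqref{eq:lower}, these bounds give
\begin{equation}
H(Z|Y,W)-H(Z|Y,W,F)\leq rc-\sum_A\psi_A+o(rD),
\label{eq:twocopies}
\end{equation}
where
\[
\psi_A=I(G_A';X_A|V_A)-H(G_A'|Z',V_A)=I(G_A';Z'|V_A)-H(G_A'|X_A,V_A).
\]

We now bound $\psi_A$ from below using Lemma \ref{lem:two}. The pair $(G_A',X_A)$ has the law of $(G_A,X_A)$. So Lemma \ref{lem:light} and the symmetry of $\Lambda$ give
\begin{equation}
Q(G_A'|X_A)\leq Q(\Lambda_A|X_A)\leq\eta^{1/3}gs .
\label{eq:QX}
\end{equation}
Let $E$ be the set of marks $(j,\ell)\in G_A'$ such that $\ell$ also lies in $x_{j'}$ for another $j'\in A$. For such a mark, either $x_j$ is a repeated leaf or the words of $X_A$ collide in its coordinate. By \eqref{eq:H}, \eqref{eq:CS}, \eqref{eq:repeat} and \eqref{eq:QX},
\[
\E|E|\leq gKD\cdot K\delta/\varepsilon+\eta^{1/6}gs\leq K^{-2}gD .
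\]
Applying (E1) to each leaf gives $H(E)\leq3K^{-2}gD$.

Let $\tau$ be the set of letters of the marks in $G_A'\setminus E$. Then $|\tau|=|G_A'|-|E|$, the pair $(G_A',E)$ determines $\tau$, and $(\tau,E,X_A)$ determines $G_A'$. Therefore
\[
\psi_A\geq I(\tau;Z'|V_A)-H(\tau|X_A,V_A)-2H(E)=\chi(\tau|V_A)-2H(E),
\]
where $\chi$ refers to the blocks $X_A$ and $Z'$. We check the hypotheses of Lemma \ref{lem:two}.
\begin{itemize}
\item The pair $(X_A,\tau)$ is $h$-admissible. Indeed $\Delta(X_A)\leq g\,\E\log(1/P(\nu\cup\sigma))\leq KgD$, each leaf owns at most $KD$ letters of $\tau$, and \eqref{eq:QX} holds.
\item The pair $(Z',\tau)$ is $h$-admissible. Indeed $(Y,\xi')$ has the law of $(Y,\xi)$, so $\Delta(Z')\leq KgD$. Moreover, $\tau$ lies in the union of $g$ sets drawn independently from the link given $(Y,Z')$. This gives $\E[\,|\tau^m|^2\mid Y,Z']\leq2K^2D^2$ and $Q(\tau|Z')\leq\eta gs$.
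\item By (E1), $H(V_A)\leq10KgD$.
\item A letter $\ell$ can belong to $\tau$ only if it lies in exactly one $x_j$ with $j\in A$, and then only if $(j,\ell)\in G'$. By Lemma \ref{lem:closure}, the latter event has probability at most $p$ given $(\Dd,F,\xi)$. These variables determine $(X_A,V_A)$, so $\Pr[\ell\in\tau|X_A,V_A]\leq p$.
\end{itemize}
We obtain $\psi_A\geq\kappa_{h+1}\E|G_A'|-8K^{-2}gD$. Substitute this in \eqref{eq:twocopies}, and use $\E|G'|=rd-\E|F|$ and $D\leq Kd$.
\end{IEEEproof}

\section{Construction of the Colliding Set}
\label{sec:final}

The numbers $\kappa_h$ are nonincreasing and lie in $[-3,1]$. So there is $h$ with $1\leq h\leq N-2$ and $\kappa_h-\kappa_{h+2}\leq\beta$. Put $\kappa_*=\kappa_{h+2}$, $K=K_{h+1}$ and $\eta=\eta_{h+1}$. We will use Section \ref{sec:star} at level $h+1$. By Lemma \ref{lem:base}, $\kappa_*\leq\kappa_h\leq\kappa<1$. Hence $\Ll_h$ contains a link, of size $d_0$ say, whose \emph{excess} $c-\kappa_*d$ is at most $2\beta d_0$.

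\textbf{Prescribing the revealed marks.} A \emph{state} consists of a link in $\Ll_{h+1}$, a variable $W$ jointly distributed with its pair $(Y,Z)$, a number $\lambda\in[0,1]$, and a set $\Phi$ of letters of $Z$ determined by $W$. We require that $\Phi$ have at most one letter in each coordinate, and that each $m\in J$ own exactly $\lceil\lambda s\rceil$ letters of $\Phi$. The \emph{potential} of the state is
\[
\Psi=\frac{H(Z|Y,W)}{\bar gs}+(\kappa+\varepsilon)\lambda\leq3 .
\]
We start from the link chosen above, with $W$ constant, $\lambda=0$ and $\Phi=\emptyset$. Its potential is at least $\kappa+3\varepsilon-K^3\delta\geq\kappa+2\varepsilon$.

In a state with $\lambda\geq1-\varepsilon/2$ we stop. Otherwise, let $r$ be the largest multiple of $g$ with $r\rho\leq(1-\lambda)s$. Since $g\rho\leq K\delta s$, we have $r\geq2g$ and
\begin{equation}
r\rho\geq(1-\lambda-\alpha)s .
\label{eq:r}
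\end{equation}
Draw a new star with $r$ leaves and write $\E|F|=f\bar gs$. If $f\leq\varepsilon/10$ we stop. If not, we pass to a new state, which is described in the next proof.

\begin{lemma}\label{lem:stop}
The new states can be chosen so that the procedure stops after at most $60/\varepsilon^2$ rounds, in a state with $\Psi\geq\kappa+2\varepsilon$.
\end{lemma}

\begin{IEEEproof}
We show that each round increases $\Psi$ by at least $\varepsilon^2/20$, while the excess stays at most $\alpha d/4$. Under this bound on the excess, Lemma \ref{lem:key} and \eqref{eq:params} give
\begin{equation}
H(Z|Y,W,F)\geq H(Z|Y,W)-(\kappa f+\alpha)\bar gs .
\label{eq:paid}
\end{equation}

Add to $\Phi$ the letters of the revealed marks that are not crowded. For $m\in J$, let $\lambda_m$ be the largest multiple of $\alpha$ in $[0,1]$ such that $m$ owns at least $\lambda_ms$ letters of the enlarged set. Given $(Y,Z)$, the number of marks whose letter is owned by $m$ has mean at most $(1+\alpha)(1-\lambda)s$ and variance at most $2KDs$. So the expected amount by which it exceeds $(1-\lambda)s$ is at most $2\alpha s$. Allowing also for the rounding and for \eqref{eq:crowded}, we get
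\begin{equation}
\E\sum_{m\in J}\lambda_m\geq(\lambda+f-4\alpha)\bar g .
\label{eq:load}
\end{equation}

Let $\Theta$ partition $J$ into $1+1/\alpha$ classes $J_u$ according to the value $\lambda^{(u)}$ of $\lambda_m$, and split the link into parts as in Lemma \ref{lem:parts}. Form $\Phi_u$ by taking, for each $m\in J_u$, exactly $\lceil\lambda^{(u)}s\rceil$ letters owned by $m$ from the enlarged set. Let $W'=(W,F,(\Phi_u)_u)$. Write $\bar g_u=\E|J_u|$, and let $\Psi_u$ be the potential of part $u$ with $W'$ and $\lambda^{(u)}$. By the chain rule, (E2) and (E3),
\[
\sum_uH(Z_u|Y_u,W')=H(Z|Y,\Theta,W')\geq H(Z|Y,W,F)-o(gs).
\]
With \eqref{eq:paid} and \eqref{eq:load}, this yields $\sum_u\bar g_u\Psi_u\geq(\Psi+\varepsilon f-6\alpha)\bar g$. The classes with $\bar g_u<\alpha^2\bar g$ contribute at most $6\alpha\bar g$ to the sum. Since $f>\varepsilon/10$, some class has
\[
\bar g_u\geq\alpha^2\bar g\qquad\text{and}\qquad\Psi_u\geq\Psi+\varepsilon^2/20 .
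\]
This part, with $W'$, $\lambda^{(u)}$ and $\Phi_u$, is the new state.

It remains to check the conditions on the link. After $q\leq60/\varepsilon^2+1$ rounds it is $(K_h+q,\eta_h)$-bounded and regular with the original $\rho$. Its size is at least $\rho\bar g\geq\alpha^{2q}d_0/2$, so it lies in $\Ll_{h+1}$. In each round the excesses of the parts sum to at most the previous excess, and by \eqref{eq:excess} each of them is at least $-4D/K_{h+2}$. Hence the excess never exceeds $3\beta d_0$, which is at most $\alpha d/4$ by the choice of $\beta$.
\end{IEEEproof}

From now on we work in the final state. The next lemma shows that the prescribed letters can be moved by resampling $W$.

\begin{lemma}\label{lem:diffuse}
Let $B\subseteq U$ be a random set of size at most $2tgs$, conditionally independent of $\Phi$ given $(Y,Z)$. Then $\E\,\Phi[B]\leq\sqrt\delta\,gs$.
\end{lemma}

\begin{IEEEproof}
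Taking the worst set for each value of $(Y,Z)$, we may assume that $B$ is a function of $(Y,Z)$. Every letter of $\Phi$ comes from a mark of an earlier round. Fix such a round, and condition on the pair $(\tilde Y,\tilde Z)$ of its link. The final pair $(Y,Z)$ is determined by $(\tilde Y,\tilde Z)$ and by the partitions made from that round on. So $B$ belongs to a fixed family $\mathcal B$ of at most $(2/\alpha)^{60g/\varepsilon^2}$ sets.

For $B'\in\mathcal B$, the number $S_{B'}$ of marks of that round with coordinate in $B'$ is a sum of independent variables with values in $[0,KD]$. Thus $\E e^{S_{B'}/(KD)}\leq e^{2\E S_{B'}/(KD)}$, and Jensen's inequality gives
\[
\E\max_{B'}S_{B'}\leq2\max_{B'}\E S_{B'}+KD\ln|\mathcal B| .
\]
Now average over $(\tilde Y,\tilde Z)$. By \eqref{eq:CS} and \eqref{eq:params}, the result is at most
\[
\Big(\frac{4K\sqrt{2t\eta}}\delta+\frac{60K\delta}{\varepsilon^2}\ln\frac2\alpha\Big)gs .
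\]
Summing over the at most $60/\varepsilon^2$ rounds proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:main}]
If the procedure stopped with $f\leq\varepsilon/10$, keep the first $r_0$ leaves of the last star. If it stopped with $\lambda\geq1-\varepsilon/2$, use no leaves and set $r_0=0$.

Draw $\mathcal P=(Y,Z,(\nu_j,x_j)_{j\leq r_0})$ once. Then generate $t$ \emph{children}, independently given $\mathcal P$, as follows. Draw $W$, and hence $\Phi$, from its conditional law given $\mathcal P$. This law depends only on $(Y,Z)$. Then draw a copy $(Z',G')$ of $(Z,G_{[r_0]})$ given $\Dd_{r_0}$.

For one child, let $a$ be the number of indices $m$ such that $z_m'$ is not a word of $Z$, and write $\E a=\phi\bar g$, where $0\leq\phi\leq1$. Let $B$ be the set of coordinates of $U$ in which the words of $Z$, of the leaves and of the previous children collide. By \eqref{eq:H}, $|B|\leq(g+r_0+tg)s\leq2tgs$.

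The child creates collisions of two kinds. First, each of its $a$ new entries owns at least $\lambda s$ letters of $\Phi$, and each of these letters also lies in a word of $Z$. Second, each mark $(j,\ell)\in G'$ gives a collision between $x_j$ and a word of $Z'$, unless $x_j$ is itself a word of $Z'$.

Discard the marks of the leaves that are words of $Z'$. Discard also the marks that share a coordinate with another mark of $G'$ or with $\Phi$, and all marks and letters with coordinate in $B$. The remaining collisions lie in distinct new coordinates. Since $(Z',G',\Dd_{r_0})$ has the law of $(Z,G_{[r_0]},\Dd_{r_0})$, the expected number of discarded items is at most
\[
r_0KD\cdot\frac{K\delta}\varepsilon+\eta^{1/3}gs+\sqrt{2t\eta^{1/3}}\,gs+\sqrt\delta\,gs\leq\alpha\bar gs .
\]
The four terms come from \eqref{eq:repeat}, from \eqref{eq:crowded}, from \eqref{eq:CS} with Lemma \ref{lem:light}, and from Lemma \ref{lem:diffuse}. So the expected number of new collision coordinates is at least $(\lambda\phi-\alpha)\bar gs+\E|G'|$. We claim that
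\begin{equation}
(\lambda\phi-\alpha)\bar gs+\E|G'|\geq(1-\varepsilon)s\,\E a+\frac{\varepsilon^2}{10}\bar gs .
\label{eq:gain}
\end{equation}

Suppose first that $\lambda\geq1-\varepsilon/2$. From $\Psi\geq\kappa+2\varepsilon$, $\log M\leq2s$ and (E3) we get
\[
\varepsilon\bar gs\leq H(Z|Y,W)=H(Z'|Y,W,Z)\leq2s\,\E a+o(D).
\]
So $\phi\geq\varepsilon/3$, and $(\lambda-1+\varepsilon)\phi-\alpha\geq\varepsilon^2/6-\alpha$, which gives \eqref{eq:gain}.

Otherwise $1-\lambda>\varepsilon/2$ and $f\leq\varepsilon/10$. By \eqref{eq:params} and \eqref{eq:r},
\[
\E|G'|\geq r_0d-f\bar gs\geq(1-\lambda-f-3\alpha)\bar gs .
\]
In this case \eqref{eq:gain} follows from
\[
\lambda\phi+(1-\lambda)-(1-\varepsilon)\phi=(1-\lambda)(1-\phi)+\varepsilon\phi\geq\varepsilon/2 .
\]

Finally, consider the words of $Z$, of the leaves and of all $t$ children. Their expected number is at most $g+r_0+t\,\E a$. By \eqref{eq:gain}, the expected number of coordinates of $U$ in which they collide is at least $(1-\varepsilon)st\,\E a+t\varepsilon^2\bar gs/10$. Hence \eqref{eq:H} implies $t\varepsilon^2\bar g/10\leq g+r_0$. By \eqref{eq:params} this means $t\leq30K^3/(\varepsilon^2\delta)$, contrary to the choice of $t$. Thus \eqref{eq:H} is false, and the proposition follows.
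\end{IEEEproof}

\end{document}
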